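# An Irreducible Gap Between Quantum World Models and Finite-Rank Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single qutrit can model exactly a world that every finite classical memory gets wrong by a fixed amount. We ask whether quantum memory can be beaten in the same way, and show that it can. We construct a world with five actions, two outcomes and an exact linear model of dimension 30. Every finite-dimensional quantum model of this world misjudges values and action-values, along some reachable trajectory, by a time average that does not depend on its dimension. We then show that resets remove this obstruction. If each action of a finite-rank world has an outcome that resets it, quantum models achieve arbitrarily small average error along all trajectories at once. This includes the known processes that have no exact quantum realization. Even with resets, however, there is a world in which quantum errors can be made rare but never uniformly small.

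---

An agent that plans inside a simulator inherits the simulator's mistakes. Some mistakes disappear when the simulator is given more memory, and others do not. Lumbreras, Ma, Thompson and Gu [1] recently showed that the difference can depend on the physics of the memory. For a simple resettable clock, every finite classical world model has a mean value error above a fixed constant, while a qutrit makes no error.

Classical and quantum memories both store a vector and update it linearly. The worlds that admit some finite-dimensional linear description are those of *finite rank*. They are the worlds described by observable operator models and predictive state representations [2,3], or by memories in general probabilistic theories [4,5]. Fanizza, Lumbreras and Winter [5] found finite-rank processes with no exact finite quantum realization. Their proof does not exclude quantum models of ever better accuracy.

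*Is there a finite-rank world that stands to quantum memory as the clock stands to classical memory?* We show that there is. We also show that no resettable world can play this role. In particular, the processes of [5] cannot.

## I. Framework

**Worlds and quantum models.** We use the setting of [1]. A true world has finite sets $\mathcal A$ of actions and $\mathcal Y$ of outcomes, and each outcome carries a reward. A history $h$ is a word of action–outcome pairs. We write $P_\star(w\mid h)$ for the probability of the outcomes in the word $w$, given its actions and the preceding history $h$. A history is *reachable* if it has positive probability, and an infinite trajectory is reachable if all its prefixes are.

A finite quantum model $\mathsf Q$ has the same alphabets, an initial state on some $\mathbb C^d$, and a quantum instrument $\{\mathcal E^{(a)}_y\}_y$ for each action $a$. Its memory $\rho_h$ after $h$ is obtained by applying the operations listed in $h$ and normalizing. As in [1], $\rho_h$ is a fixed reference state if the model gives $h$ probability zero. Classical and hybrid memories are special cases.

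**Benchmarking models.** For a discount factor $\gamma\in[0,1)$, let $V$ and $Q$ be the optimal value and action-value functions, and set
$$e_V(h)=|V_\star(h)-V_{\mathsf Q}(h)|,\qquad e_Q(h)=\max_a|Q_\star(h,a)-Q_{\mathsf Q}(h,a)|.$$
Then $e_V\le e_Q$. Let $\bar e_V$ and $\bar e_Q$ be the lower limits of their time averages along a trajectory.

**Definition 1 (Deviancy [1]).** A model is *$\Delta$-deviant* if some reachable trajectory has $\bar e_V\ge\Delta$ and $\bar e_Q\ge\Delta$.

**Linear memory and resets.** Two properties of the true world organize our results.

**Definition 2 (Finite rank).** A world has *rank at most $n$* if there are $\xi_0\in\mathbb R^n$, real matrices $M^{(a)}_y$ and a linear functional $\ell$ such that $P_\star(h)=\ell(M_h\xi_0)$ for every history $h$. Here $M_h$ is the time-ordered product of the matrices listed in $h$.

**Definition 3 (Resettable world).** A world is *resettable* if each action $a$ has an outcome $y_a$ such that all reachable histories ending in $(a,y_a)$ have the same future law. An outcome that never follows $a$ qualifies vacuously.

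The clock of [1] is resettable and has finite rank. So do the processes in Theorems 7 and 8 of [5], viewed as worlds with one action, because each has a symbol whose matrix has rank one.

## II. Results

**An irreducible gap for quantum memory.** Our first result extends the deviancy bound of [1] from classical to quantum models.

**Result 1.** *For every $\gamma_0\in[1/2,1)$ there is a world of rank at most 30, with five actions and rewards in $\{0,1\}$, such that for every $\gamma\le\gamma_0$, every finite quantum model is $\Delta$-deviant with*
$$\Delta=(1-\gamma_0)^4/20 .$$

For $\gamma_0=1/2$, all probabilities are rational and $\Delta=1/320$. If only action-values are benchmarked, a single world gives $\bar e_Q\ge1/300$ for every $\gamma\in[0,1)$ (Corollary 6).

**Quantum memory suffices in resettable worlds.** The clock shows that resets do not rescue classical models. They always rescue quantum models.

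**Result 2.** *For every resettable finite-rank world, every $\gamma_0<1$ and every $\Delta>0$, there is a finite quantum model with $\bar e_V\le\bar e_Q<\Delta$ along every reachable trajectory, for all $\gamma\le\gamma_0$.*

Acting greedily with respect to a model loses at most $2e_Q(h)$ at $h$. The mean decision loss can therefore be made arbitrarily small as well.

**Rare errors need not be small.** The time average in Result 2 cannot be replaced by a supremum.

**Result 3.** *There is a resettable world of rank at most 28 with the following property. For every finite quantum model, some reachable trajectory has infinitely many prefixes at which, for some action, the predicted and true outcome laws differ by more than $1/300$ in total variation. This holds even if the model may use extra outcome symbols.*

## III. Discussion

Together with [1], Result 1 shows that classical, quantum and general linear memory form three levels, each separated from the next by a dimension-independent error. Result 2 shows that, in mean error, the upper two levels merge on resettable worlds while the lower two stay apart.

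The closest earlier separations concern exact realization. Monràs and Winter [4] showed that a quantum realization forces an invariant cone that is semidefinite representable, and [5] built processes whose only invariant cone is not even semialgebraic. Result 2 shows that such an obstruction does not by itself imply deviancy.

Our lower bound borrows an idea from Scheiderer's disproof of the Helton–Nie conjecture [6], in the form given by Fawzi [7]: factor a positive matrix smoothly near a generic point, rescale, and read off a polynomial sum of squares. Those results are also exact, and the cone of nonnegative forms can in fact be approximated arbitrarily well by sums of squares with denominators of growing degree [8]. The new step here is that the world performs the rescaling itself. The probability of that operation caps the degree available to any approximate model, whatever its dimension.

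Result 1 has three limitations. The bad trajectory depends on the model, as Definition 1 permits, whereas [1] finds one trajectory for all classical models. The bound concerns values, and we make no claim about the ordering of actions. Finally, the model must use the world's own outcome alphabet, as in [1]. This last condition is necessary, because one unused symbol makes any world resettable. Result 3 needs no such condition. We have not optimized the constants, and the least rank that permits an irreducible gap remains open.

## IV. Methods

### A. The zoom world

The construction uses Robinson's form [9],
$$R(x)=\sum_i x_i^6-\sum_{i\ne j}x_i^4x_j^2+3x_1^2x_2^2x_3^2,\qquad f(x)=\frac{R(x)}{\|x\|^6}.$$
It satisfies $0\le f\le1$, but $R$ is not a sum of squares. We regard $f$ as a function of lines $x\in\mathbb{RP}^2$.

Let $g_1,g_2$ be the rotations about the axes $e_1,e_2$ through $\alpha=\arccos(3/5)$, an irrational multiple of $\pi$. Let $g_3=\operatorname{diag}(1,1,\lambda)$. For Result 1 we take
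$$\beta=1-\gamma_0,\qquad \lambda=\sqrt{\beta/2},\qquad \eta=\beta^5/240 .$$

The outcomes are $0$ and $1$, and each equals its reward. A *coin* is a fresh random outcome that equals $1$ with probability $\eta$. The hidden state is either a line $x$, initially $e_3$, or one of two states called *full* and *empty*. From a line $x$, the actions work as follows.

- **Turn$_i$** ($i=1,2$) returns $0$ and moves to $g_ix$.
- **Zoom** returns $0$ and moves to $g_3x$ with probability $\|g_3x\|^6/\|x\|^6\ge\lambda^6$. Otherwise it returns $1$ and moves to empty.
- **Probe** returns a coin. Independently, it moves to full with probability $f(x)$, and otherwise to empty.
- **Hold** returns a coin and stays at $x$.

From full, Probe returns $1$ and moves to empty. In all other cases, full and empty return a coin and do not change. Thus a first Probe draws a hidden prize, and a second collects it.

To bound the rank, represent $x$ by the functional $\delta_x:F\mapsto F(x)/\|x\|^6$ on the 28-dimensional space of ternary sextic forms. Add one coordinate each for full and empty. For $i=1,2,3$, the successor $\delta_{g_ix}$, weighted by its probability, is the functional $F\mapsto\delta_x(F\circ g_i)$. Hold only rescales $\delta_x$. Each probability of moving to full or empty is the value of $\delta_x$ on a fixed sextic. All weighted updates are therefore linear. Taking $\ell$ to be evaluation on $\|\cdot\|^6$ plus the two extra coordinates gives rank at most 30.

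### B. Why finite quantum memory fails and a reset rescues it

Long runs of Turns force a finite quantum model to have limiting memory states that depend analytically on $x$. Now apply Zoom $n$ times, which magnifies a patch of radius $\lambda^n$ to unit size. Across this patch, the terms of order four or more in the memory's amplitudes have size $O(\lambda^{4n})$.

An accurate model must let each Zoom succeed with probability greater than $\lambda^8$. The surviving amplitude is then much larger than $\lambda^{4n}$, so only terms of order at most three matter. Every later measurement probability is a ratio of sextic sums of squares, and such ratios stay a fixed distance from $f$. Hold turns this isolated error into a persistent one. Both of its outcomes are possible and neither changes the world, so the model cannot wait the error out.

A reset gives the model a way to discard a branch of its own evolution. With high probability it can measure many copies of its memory and forecast classically, while an exact branch survives with tiny weight. After many steps, the measured branch emits the reset outcome. Conditioning on any other outcome then restores the exact branch. The price is one grossly wrong prediction per block of steps, and the blocks can be made long.

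## Appendix

**Roadmap.** Appendix A proves a quantitative form of Robinson's obstruction. Appendix B turns it into a bound on quantum memories (Proposition 3), then proves Result 1 (Theorem 5) and Result 3 (Theorem 7). Appendix C proves Result 2 (Theorem 9) and is independent of the others.

**Notation.** An *SOS sextic* is a sum of squares of real ternary cubic forms. For a sextic $F$, write $F[x]=F(x)/\|x\|^6$. A *payoff function with bound $C$* is a function
$$\phi(\rho)=\max_{O\in\mathcal O}\operatorname{Tr}(O\rho)$$
on positive semidefinite matrices, where $\mathcal O$ is a nonempty compact set of matrices with $0\preceq O\preceq CI$.

If rewards lie in $[0,1]$, the return of a fixed policy from memory $\rho$ is $\operatorname{Tr}(O\rho)$ with $0\preceq O\preceq I/(1-\gamma)$. A model's optimal value and action-values are therefore payoff functions of its memory. If $\phi$ is a payoff function and $\{\mathcal J_j\}$ is an instrument, then $\sum_j\phi\circ\mathcal J_j$ is a payoff function with the same bound.

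## Appendix A: Robinson's form and sums of squares

For a unit vector $x$, let $s_2,s_3$ be the second and third elementary symmetric functions of $x_1^2,x_2^2,x_3^2$. Then $f=1-4s_2+9s_3$. Schur's inequality gives $f\ge0$, and $9s_3\le s_2$ gives $f\le1$.

**Lemma 1.** *Let $N$ be a nonzero SOS sextic. There is a point $x_*$ with no zero coordinate, $f(x_*)=1/6$ and $N(x_*)>0$, such that the following holds. If $S$ is an SOS sextic, $\varepsilon\ge0$, and $S\le\varepsilon N$ on the zeros of $R$, then*
$$S(x_*)\le43\,\varepsilon N(x_*).$$

*Proof.* Consider four orbits of lines under signed permutations of the coordinates.

| Orbit | Representative | Size | $(s_2,s_3)$ | $f$ |
|---|---|---|---|---|
| $X_1$ | $(1,0,0)$ | 3 | $(0,0)$ | $1$ |
| $X_2$ | $(1,1,0)$ | 6 | $(1/4,0)$ | $0$ |
| $X_3$ | $(1,1,1)$ | 4 | $(1/3,1/27)$ | $0$ |
| $X_4$ | $(2,1,1)$ | 12 | $(1/4,1/54)$ | $1/6$ |

Let $\langle F\rangle_i$ be the mean of $F[x]$ over $X_i$. On the unit sphere, the symmetrization of a sextic $F$ is an affine function of $(s_2,s_3)$. The table therefore gives
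$$6\langle F\rangle_4=\langle F\rangle_1+\Lambda(F),\tag{A1}$$
where, using representatives with entries in $\{0,\pm1\}$,
$$\Lambda(F):=2\langle F\rangle_2+3\langle F\rangle_3=\frac1{24}\sum_{X_2}F+\frac1{36}\sum_{X_3}F .$$

Let $q$ be a cubic form. Taking second differences in both $u$ and $v$ annihilates $q(u,v,1)$. This gives the classical identity behind Robinson's example [9]:
$$q(e_3)=\tfrac12\sum_\pm\big[q(\pm1,0,1)+q(0,\pm1,1)\big]-\tfrac14\sum_{\pm,\pm}q(\pm1,\pm1,1).$$
By Cauchy–Schwarz and symmetry,
$$q(e_i)^2\le\Big(4\cdot\tfrac{24}{4}+4\cdot\tfrac{36}{16}\Big)\Lambda(q^2)=33\,\Lambda(q^2).\tag{A2}$$

If $\Lambda(q^2)=0$, then $q$ vanishes on $X_1\cup X_2\cup X_3$. The symmetrization of $q^2$ is then an affine function vanishing at three non-collinear points, so $q=0$. Hence $\Lambda(qq')$ is an invariant inner product on the 10-dimensional space of cubics.

Take an orthonormal basis $q_1,\dots,q_{10}$ and put $K=\sum_kq_k^2$. Then $K(x)=\max_{q\neq0}q(x)^2/\Lambda(q^2)$, so $K$ is invariant. We have $\Lambda(K)=10$, and $\langle K\rangle_1\le33$ by (A2). By (A1), $K[x]\le43/6$ on $X_4$. Summing over squares gives
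$$S[x]\le\tfrac{43}{6}\Lambda(S)\qquad(x\in X_4).$$

Choose $x_*\in X_4$ maximizing $N[x]$. By (A1), $6N[x_*]\ge\Lambda(N)>0$. Since $R$ vanishes on $X_2\cup X_3$, we have $\Lambda(S)\le\varepsilon\Lambda(N)\le6\varepsilon N[x_*]$, and the claim follows. ∎

## Appendix B: The finite-dimensional quantum gap

### 1. Analytic limits of finite-dimensional memories

**Lemma 2.** *Let $v_t=LM^tv$, where $L$ and $M$ are linear maps of finite-dimensional real spaces, and suppose that $v_t$ is not eventually zero. There is a real-analytic curve $v(\theta)$, not identically zero, such that for each $\theta\in\mathbb R$ there are $t_k\to\infty$ and $c_k>0$ with*
$$e^{it_k\alpha}\to e^{i\theta},\qquad c_kv_{t_k}\to v(\theta).$$

*Proof.* The Jordan form gives $v_t=t^pr^t\big(\sum_j\omega_j^tb_j+o(1)\big)$. Here $r>0$, the sum is nonempty, the $\omega_j$ are distinct and unimodular, and the $b_j$ are nonzero.

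The closure $\Gamma$ of $\{(e^{it\alpha},\omega_1^t,\omega_2^t,\dots):t\ge0\}$ is a closed subgroup of a torus. Each of its points is a limit along some sequence $t_k\to\infty$. Distinct exponentials are linearly independent, so $F(\chi)=\sum_{j\ge1}\chi_jb_j$ is nonzero at some $\chi^*\in\Gamma$.

The coordinate $\chi_0$ maps the compact Lie group $\Gamma$ onto the circle. Hence $\Gamma$ has a one-parameter subgroup $\chi(\theta)$ with $\chi_0(\theta)=e^{i\theta}$. Write $\chi^*_0=e^{i\theta_*}$ and set $v(\theta)=F(\chi^*\chi(\theta-\theta_*))$. ∎

### 2. The zoom obstruction

**Proposition 3.** *Fix $0<\lambda<1$ and $\kappa>\lambda^8$. On $\mathbb C^d$, let $\mathcal E_1,\mathcal E_2,\mathcal E_3$ be completely positive and trace nonincreasing, let $\{\mathcal J_j\}$ be a finite instrument, and let $\phi$ be a payoff function. Let $\mathcal C$ be a set of pairs $(x,\rho)$, with $x\in\mathbb{RP}^2$ and $\rho\succeq0$, closed under nonnegative scaling of $\rho$. Suppose that:*

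1. *If $(x,\rho)\in\mathcal C$, then $(g_ix,\mathcal E_i\rho)\in\mathcal C$ and $(x,\mathcal J_j\rho)\in\mathcal C$ for all $i,j$.*
2. *Some $(e_3,\rho_0)\in\mathcal C$ satisfies $\mathcal E_2^t\mathcal E_1^s\rho_0\ne0$ for all $s,t\ge0$.*
3. *For all $(x,\rho)\in\mathcal C$ and all $i$,*
$$\sum_j\operatorname{Tr}\mathcal E_i\mathcal J_j\rho\ge\kappa\operatorname{Tr}\rho,\qquad|\phi(\rho)-f(x)\operatorname{Tr}\rho|\le\varepsilon\operatorname{Tr}\rho .$$

*Then $\varepsilon\ge1/264$.*

*Proof.* The hypotheses pass to the closure of $\mathcal C$, so assume that $\mathcal C$ is closed. For $i=1,2$, write $g_i(\theta)$ for the rotation about $e_i$ through $\theta$. For a word $w=i_1\cdots i_k$ in $\{1,2,3\}$, write $g_w=g_{i_k}\cdots g_{i_1}$.

*Step 1: an analytic patch.* Put $D=d^2$ and apply Lemma 2 to $s\mapsto\mathcal E_2^D\mathcal E_1^s\rho_0$. This gives an analytic curve $\sigma\not\equiv0$ with
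$$\big(g_2^Dg_1(\theta_1)e_3,\ \sigma(\theta_1)\big)\in\mathcal C .$$
The span $U$ of its values lies in the range of $\mathcal E_2^D$, on which $\mathcal E_2$ is invertible. So Lemma 2 also applies to the sequence of linear maps $\mathcal E_2^t|_U$, and gives an analytic curve $\mathcal L\not\equiv0$. The function $\tau=\mathcal L(\theta_2)\sigma(\theta_1)$ is analytic and not identically zero, and
$$\big(g_2(\theta_2+D\alpha)g_1(\theta_1)e_3,\ \tau(\theta_1,\theta_2)\big)\in\mathcal C .$$

The first entry is a spherical coordinate map, with a local analytic inverse wherever $\cos\theta_1\neq0$. The rank of $\tau$ is maximal on a nonempty open set. We obtain a nonempty open set $\Omega\subset\mathbb{RP}^2$ and an analytic family $\tau(x)$ of constant positive rank, with $(x,\tau(x))\in\mathcal C$ for $x\in\Omega$.

The lines $g_2^{-t}g_1^{-s}e_3$ are dense, so some word $w_0$ in $\{1,2\}$ has $g_{w_0}^{-1}e_3\in\Omega$. For $u\in\mathbb R^2$ near $0$, set
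$$x(u)=g_{w_0}^{-1}(u,1),\qquad B(u)=\tau(x(u))^{1/2}.$$
Constant rank keeps the nonzero eigenvalues locally away from zero. Hence $B$ is analytic, by the holomorphic functional calculus, and $B(0)\ne0$.

*Step 2: pulling back the readout.* For $w=i_1\cdots i_k$, let $\mathcal K$ run over the maps $\mathcal E_{i_k}\mathcal J_{j_k}\cdots\mathcal E_{i_1}\mathcal J_{j_1}$, indexed by $(j_1,\dots,j_k)$. Define
$$N_w=\sum_{\mathcal K}\mathcal K^*(I)\preceq I,\qquad\phi_w(\rho)=\sum_{\mathcal K}\phi(\mathcal K\rho).$$
For $(x,\rho)\in\mathcal C$, hypotheses 1 and 3 give
$$\operatorname{Tr}N_w\rho\ge\kappa^k\operatorname{Tr}\rho,\qquad|\phi_w(\rho)-f(g_wx)\operatorname{Tr}N_w\rho|\le\varepsilon\operatorname{Tr}N_w\rho.\tag{B1}$$
The first inequality follows by induction on $k$, and the second by summing over $\mathcal K$.

Moreover, $\phi_w(\rho)$ is the maximum of $\operatorname{Tr}O\rho$ over the operators $O=\sum_{\mathcal K}\mathcal K^*(O_{\mathcal K})$ with $O_{\mathcal K}\in\mathcal O$. If $C$ is the bound of $\phi$, each of these satisfies $0\preceq O\preceq CN_w$. It can therefore be written as
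$$O=N_w^{1/2}O'N_w^{1/2},\qquad0\preceq O'\preceq CI.\tag{B2}$$

*Step 3: zooming in.* Let $w_n$ be $w_0$ followed by $n$ copies of the letter $3$. Then $g_{w_n}x(\lambda^nu)$ is the line through $(u,1)$. For fixed $u$ and large $n$, put
$$Y_n(u)=N_{w_n}^{1/2}B(\lambda^nu).$$
Replacing $B$ by its Taylor polynomial of order three gives a matrix polynomial $\tilde Y_n$ of degree at most three. Since $N_{w_n}\preceq I$, we have $Y_n(u)-\tilde Y_n(u)=O(\lambda^{4n})$ for each fixed $u$.

Let $c_n$ be the largest Hilbert–Schmidt norm of a coefficient of $\tilde Y_n$. By (B1),
$$c_n^2\ge\|Y_n(0)\|^2\ge\kappa^{|w_0|+n}\|B(0)\|^2 .$$
Because $\kappa>\lambda^8$, it follows that $\lambda^{4n}/c_n\to0$. Along a subsequence, $Y_n/c_n$ therefore converges pointwise to a nonzero matrix polynomial $Y$ of degree at most three. Homogenize $Y$ to a cubic form. Then $N=\operatorname{Tr}Y^\dagger Y$ is a nonzero SOS sextic. Take $x_*$ from Lemma 1, scaled so that $x_*=(u_*,1)$.

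*Step 4: the limiting readout.* Choose $O_n$ attaining $\phi_{w_n}$ at $\tau(x(\lambda^nu_*))$, and take $O_n'$ from (B2). Along a further subsequence $O_n'\to O'\succeq0$, so $S=\operatorname{Tr}Y^\dagger O'Y$ is an SOS sextic.

For each fixed $u$ and large $n$,
$$\operatorname{Tr}Y_n(u)^\dagger O_n'Y_n(u)\le\phi_{w_n}\big(\tau(x(\lambda^nu))\big),$$
with equality at $u=u_*$. Apply (B1), divide by $c_n^2$ and pass to the limit. This gives
$$S\le(f+\varepsilon)N,\qquad S(x_*)\ge(\tfrac16-\varepsilon)N(x_*).$$
The first inequality holds at every point $(u,1)$, and hence everywhere by homogeneity and continuity. Lemma 1 now yields $\tfrac16-\varepsilon\le43\varepsilon$. ∎

### 3. Time averages under Hold

Let $\{\mathcal H_0,\mathcal H_1\}$ be an instrument. Repeating it, with outcomes drawn from its own probabilities, gives a Markov chain $\rho^{(0)},\rho^{(1)},\dots$ of normalized states. Extend continuous functions on states homogeneously to the positive cone. The chain's transition operator and its averages are
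$$(\mathsf P\phi)(\rho)=\phi(\mathcal H_0\rho)+\phi(\mathcal H_1\rho),\qquad A_m=\frac1m\sum_{s<m}\mathsf P^s .$$

For linear $\phi$, the next lemma is the pathwise ergodic theorem of Kümmerer and Maassen [10]. We need it for value functions, and the standard martingale argument (compare [11]) extends to them.

**Lemma 4.** *For every payoff function $\phi$, the averages $A_m\phi$ converge uniformly on states to a function $\bar\phi$. The time average of $\phi(\rho^{(s)})$ converges almost surely, and its limit has mean $\bar\phi(\rho^{(0)})$.*

*Proof.* The functions $\mathsf P^s\phi$ are payoff functions with a common bound, so they are uniformly Lipschitz. By Arzelà–Ascoli, a subsequence of $A_m\phi$ converges uniformly to some $\bar\phi$. Since $\mathsf PA_m\phi-A_m\phi=O(1/m)$, we have $\mathsf P\bar\phi=\bar\phi$.

Each $\phi-A_m\phi$ lies in the range of $1-\mathsf P$. Hence, for every $\delta>0$, there is a continuous $\chi$ with
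$$\|\phi-\bar\phi-(\chi-\mathsf P\chi)\|_\infty\le\delta .$$
Applying $A_m$ shows that the whole sequence converges to $\bar\phi$.

Along the chain, $\bar\phi(\rho^{(s)})$ is a bounded martingale, so it converges almost surely to a limit with mean $\bar\phi(\rho^{(0)})$. Up to a bounded term, $\sum_{s<T}(\chi-\mathsf P\chi)(\rho^{(s)})$ is a martingale with bounded increments, so it is $o(T)$ almost surely. Letting $\delta\to0$ along a sequence completes the proof. ∎

### 4. Estimation errors for value functions

**Theorem 5.** *In the zoom world, for every $\gamma\le\gamma_0$ and every finite quantum model, some reachable trajectory has $\bar e_V\ge\Delta=\beta^4/20$.*

Since $e_V\le e_Q$, this proves Result 1.

*Proof.* Call a history *live* if it consists of Turns and Zooms with outcome $0$, and Holds with either outcome. Every live history $h$ is reachable and determines a line $x_h$.

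*True values.* Under any policy, coins contribute at most $\eta/\beta$ to the expected return. Apart from coins, at most one unit of reward is ever paid. From a line, it is paid at the first step with probability at most $1-\lambda^6$, and otherwise it is discounted by at least one factor of $\gamma$. Hence
$$V_\star(h)\le1-\beta\lambda^6+\eta/\beta\qquad(h\text{ live}).\tag{B3}$$
Suppose that $h'$ extends a live history $h$ by one Probe and then any number of Holds, with arbitrary outcomes. Then $h'$ is reachable, and the state is full with conditional probability $f(x_h)$. So
$$f(x_h)\le V_\star(h')\le f(x_h)+\eta/\beta.\tag{B4}$$

Assume now that a model has $\bar e_V<\Delta$ on every reachable trajectory. Let $v$ be its optimal value as a function of its memory. Let $\mathcal E_1,\mathcal E_2,\mathcal E_3$ be its outcome-$0$ operations for Turn$_1$, Turn$_2$ and Zoom. Let $\{\mathcal H_y\}$ and $\{\mathcal P_y\}$ be its instruments for Hold and Probe.

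*Live histories have positive model probability.* If one did not, the model would assign the same value to all its extensions. Products of $g_1$ and $g_2$ are dense in $SO(3)$, so further Turns can bring $f(x)$ arbitrarily close to $0$, or to $1$. Follow each choice by one Probe and then Hold forever. By (B4), one of these two trajectories has $\bar e_V>1/3$, a contradiction.

*Success probabilities.* Put $z_i(\rho)=\operatorname{Tr}\mathcal E_i\rho$. Rewards are nonnegative, so $v\ge1-z_i$ on states. Start at a live history $h$ and Hold forever, drawing the outcomes from the model. Every resulting trajectory is reachable and all its prefixes are live. By (B3), at each step
$$z_i(\rho^{(s)})\ge\beta\lambda^6-\eta/\beta-e_V .$$
Taking time averages and then expectations, Lemma 4 gives
$$\bar z_i(\rho_h)\ge\beta\lambda^6-\eta/\beta-\Delta.\tag{B5}$$

*Readouts.* Let $h'$ be $h$ followed by a Probe whose outcome has positive model probability. The same argument from $h'$, using (B4), gives
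$$|\bar v(\rho_{h'})-f(x_h)|\le\eta/\beta+\Delta.\tag{B6}$$

*Conclusion.* Choose $m$ so that $A_mz_1,A_mz_2,A_mz_3$ and $A_mv$ are all uniformly within $\beta^4/240$ of their limits. The total error is then at most
$$\Delta+\frac\eta\beta+\frac{\beta^4}{240}=\frac{7\beta^4}{120}<\varepsilon:=\frac{\beta^4}{17}.$$

Let the instrument $\{\mathcal J_j\}$ consist of the maps $\frac1m\mathcal H_{y_s}\cdots\mathcal H_{y_1}$ with $0\le s<m$, so that $\sum_j\operatorname{Tr}\mathcal E_i\mathcal J_j\rho=A_mz_i(\rho)$. Put
$$\phi(\rho)=\sum_y(A_mv)(\mathcal P_y\rho),\qquad\mathcal C=\{(x_h,c\rho_h):h\text{ live},\ c\ge0\}.$$
Hypothesis 1 of Proposition 3 holds by construction. Hypothesis 2 holds because live histories have positive model probability. By (B5) and (B6), hypothesis 3 holds with this $\varepsilon$ and with
$$\kappa=\beta\lambda^6-\varepsilon=\frac{\beta^4}8-\frac{\beta^4}{17}>\frac{\beta^4}{16}=\lambda^8 .$$
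Thus $\varepsilon\ge1/264$. But $\beta\le1/2$ gives $\varepsilon\le1/272$, a contradiction. ∎

**Corollary 6.** *There is a world of rank at most 29 such that, for every $\gamma\in[0,1)$ and every finite quantum model, some reachable trajectory has $\bar e_Q\ge1/300$.*

*Proof.* Take $\lambda=1/2$ and modify the zoom world as follows. Turns and successful Zooms return $1$. A failed Zoom returns $0$ and moves to $e_3$. Hold returns a fair bit. Probe returns $1$ with probability $f(x)$, and all outcomes after a Probe are $0$. Define live histories and the operations $\mathcal E_i$ using outcome $1$.

At a live history, $Q_\star(h,\text{Probe})=f(x_h)$. Turning forever earns $1/(1-\gamma)$, so the Turns and Zoom have true action-values at least $1/64+\gamma/(1-\gamma)$. Their model action-values are at most $z_i(\rho_h)+\gamma/(1-\gamma)$. Hence $z_i(\rho_h)\ge1/64-e_Q(h)$.

Suppose that $\bar e_Q<1/300$ on every reachable trajectory, and let $q$ be the model's action-value function for Probe. Argue as in Theorem 5, always holding at live histories. These have positive model probability, and
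$$\bar z_i(\rho_h)\ge\tfrac1{64}-\tfrac1{300},\qquad|\bar q(\rho_h)-f(x_h)|\le\tfrac1{300}.$$
For large $m$, Proposition 3 applies with $\phi=A_mq$, $\varepsilon=1/280$ and $\kappa=1/64-1/280>\lambda^8$. This is a contradiction. ∎

### 5. Gap for the conditional probabilities

Take $\lambda=1/2$ and modify the zoom world in a different way. Remove Hold, let a failed Zoom move to $e_3$, and let Probe return $1$ with probability $f(x)$ and then move to $e_3$. This world has rank at most 28, and it is resettable with $y_a=1$ for every action.

**Theorem 7.** *Fix a finite quantum model of this world, possibly with extra outcomes. Every reachable history has a reachable extension at which, for some action, the two outcome laws differ by more than $1/300$ in total variation.*

*Proof.* Suppose that some reachable history has no such extension. Append a Probe with a possible outcome, so that the line is $e_3$. Consider all further extensions $h$ by Turns and Zooms with outcome $0$.

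Each such $h$ has positive model probability. Otherwise the Probe prediction would be constant on the extensions of $h$, while $f$ comes arbitrarily close to both $0$ and $1$ on them.

Apply Proposition 3 to the pairs $(x_h,c\rho_h)$, with the identity as the only $\mathcal J_j$ and with $\phi(\rho)=\operatorname{Tr}\mathcal P_1\rho$. Its hypotheses hold with $\varepsilon=1/300$ and $\kappa=1/64-1/300>\lambda^8$, a contradiction. ∎

Applying the theorem repeatedly gives Result 3.

## Appendix C: Quantum models of resettable worlds

### 1. Predictive states and improbable blocks

Fix a linear representation of the world. After passing to a quotient, assume that the functionals $\ell\circ M_w$ span the dual of $\mathbb R^n$. For reachable $h$, put $\xi_h=M_h\xi_0/P_\star(h)$, so that $\ell(M_w\xi_h)=P_\star(w\mid h)$.

These probabilities determine $\xi_h$ and bound it. The closure $X$ of the set of all $\xi_h$ is therefore compact. Since $\ell=1$ on $X$, there are constants with $0<c_1\le\|\xi\|\le c_2$ on $X$. By continuity, each $\xi\in X$ defines a consistent family of probabilities $\ell(M_w\xi)$.

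Divide time into *blocks* of $T$ steps. The probability of a block means its true conditional probability, given the history before it.

**Lemma 8.** *For all $T$ and $m$ there is $p>0$ such that, along any reachable trajectory, at most $n$ of any $m$ consecutive blocks have probability below $p$.*

*Proof.* Let $\Pi_j$ be the product of the matrices of the first $j$ of these blocks, with $\Pi_0=I$. The rank of $\Pi_j$ is nonincreasing, so it drops at most $n$ times.

Suppose that it does not drop at block $j$, whose word $w$ follows the history $h$. Then $M_w$ is injective on the range of $\Pi_{j-1}$, and this range contains $\xi_h$. Only finitely many pairs $(M_w,\Pi_{j-1})$ can occur. Hence $\|M_w\xi_h\|\ge s\|\xi_h\|$ for some $s=s(T,m)>0$. Since $M_w\xi_h=P_\star(w\mid h)\,\xi_{hw}$, we may take $p=sc_1/c_2$. ∎

### 2. The instruments

Let $\xi_a\in X$ be the common predictive state after $(a,y_a)$, chosen arbitrarily if that pair never occurs. For $\xi\in X$, put
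$$\Psi_\xi=(\xi/\|\xi\|)^{\otimes K}\in(\mathbb C^n)^{\otimes K}.$$

The map $\xi\mapsto\xi\xi^{\mathsf T}/\|\xi\|^2$ is continuous and injective on the compact set $X$, so its inverse is uniformly continuous. Perform state tomography on the $K$ factors and round to a nearest point of the image of $X$. This gives a measurement with finitely many outcomes $\hat\xi\in X$, whose error on $\Psi_\xi$ satisfies
$$\sup_{\xi\in X}\mathbb E\|\hat\xi-\xi\|\longrightarrow0\qquad(K\to\infty).\tag{C1}$$

The memory stores the position $0,\dots,T-1$ within the current block. At each position it is the direct sum of a *carrier* sector $(\mathbb C^n)^{\otimes K}$ and finitely many classical *forecaster* states $(\hat\xi,w)$. It starts as the carrier $\Psi_{\xi_0}$ at position $0$. Fix $\delta\in(0,1)$. On action $a$, the model proceeds as follows.

1. At position $0$, a carrier is first measured with probability $1-\delta$, and then becomes the forecaster $(\hat\xi,\emptyset)$. Otherwise it remains a carrier.
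2. A carrier emits $y$ through the Kraus operator $c\,(M^{(a)}_y)^{\otimes K}$, where $c>0$ is small enough that these branches are jointly trace nonincreasing. With the remaining probability, it emits $y_a$ and becomes the carrier $\Psi_{\xi_a}$.
3. Before the last position, a forecaster $(\hat\xi,w)$ emits $y$ with probability $\ell(M^{(a)}_yM_w\hat\xi)/\ell(M_w\hat\xi)$, and appends $(a,y)$ to $w$. Forecasters with zero denominator are omitted from the memory.
4. At the last position, a forecaster emits $y_a$ and becomes the carrier $\Psi_{\xi_a}$.

These rules define an instrument for each action on a finite-dimensional space. Rule 2 uses a familiar device from quantum automata: embed a linear map as one branch of an operation, and restart on the others [12].

### 3. Accuracy of the model

**Theorem 9.** *Given $\gamma_0<1$ and $\Delta>0$, the parameters $T,K,\delta$ can be chosen so that, for every $\gamma\le\gamma_0$ and every reachable trajectory, the upper limit of the time average of $e_Q$ is below $\Delta$.*

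*Proof.* After any reachable history $h$, the carrier part of the unnormalized memory is a positive multiple of $|\Psi_{\xi_h}\rangle\langle\Psi_{\xi_h}|$. This follows by induction. The Kraus branch of rule 2 maps $\Psi_{\xi_h}$ to a nonzero multiple of $\Psi_{\xi_{hay}}$ whenever $hay$ is reachable. Every other branch that ends in the carrier sector emits $y_a$ and prepares $\Psi_{\xi_a}$, which is the correct state by resettability.

No forecaster survives the end of a block. So at every reachable block boundary $h$, the normalized memory is exactly $\Psi_{\xi_h}$. For words with $|w|\le T-1$, it follows that
$$P_{\mathsf Q}(w\mid h)=(1-\delta)\,\mathbb E\,\ell(M_w\hat\xi)+\delta r_w,\qquad r_w\in[0,1].$$
By (C1), for any fixed $T$ and $\zeta>0$, we can choose $K$ and $\delta$ so that
$$|P_{\mathsf Q}(w\mid h)-P_\star(w\mid h)|\le\zeta\tag{C2}$$
for all such $h$ and $w$.

Fix integers $H<T$ and $m$, and take $p$ from Lemma 8. Call a prefix $hu$ of the trajectory *good* if $h$ is a block boundary, the block beginning at $h$ has probability at least $p$, and $|u|\le T-1-H$. The upper density of prefixes that are not good is at most $H/T+n/m$.

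At a good prefix, $P_\star(u\mid h)\ge p$. Applying (C2) to $u$ and $uw$ gives
$$|P_{\mathsf Q}(w\mid hu)-P_\star(w\mid hu)|\le2\zeta/p\qquad(|w|=H).$$

Let $b=R_{\max}/(1-\gamma_0)$, where $R_{\max}$ bounds the absolute rewards. Under any policy, with any first action, the expected $H$-step returns of the model and the world differ by at most $2b|\mathcal Y|^H\zeta/p$. Each tail is at most $b\gamma_0^H$ in absolute value. These bounds survive taking suprema over policies.

At all other prefixes, $e_Q\le2b$. The upper limit of the time average of $e_Q$ is therefore at most
$$2b\left(\gamma_0^H+\frac HT+\frac nm+\frac{|\mathcal Y|^H\zeta}{p}\right).$$
Choose $H$ large, then $T$ and $m$ large. This fixes $p$. Finally choose $\zeta$ small enough that the bound is below $\Delta$. ∎
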